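# The exact rate of Steffensen's method for typical nondifferentiable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Steffensen's method, with the componentwise divided difference, for systems $F(x)=g$ in $\mathbb R^m$ whose divided differences lie in a box of invertible matrices, small enough to ensure linear convergence. For almost every $g$, the function $F$ is differentiable at the solution, and for $m=1$ the convergence is then superlinear. For $m\ge2$, a typical $F$ in the sense of Baire, and almost every starting point and right-hand side, we prove that the root convergence factor equals a constrained joint spectral radius. This radius vanishes only if the Jacobian at the solution is diagonal. We deduce that the rate in the semilocal theorem of Ezquerro and Hernández-Verón is optimal when their constant $K$ is zero, even for random data.

*Keywords:* Nondifferentiable system; Steffensen's method; Rate of convergence; Domain of parameters; Joint spectral radius

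## 1. Introduction

Let $F:\mathbb R^m\to\mathbb R^m$ and $g\in\mathbb R^m$. A classical way of approximating a solution $x^*$ of $F(x)=g$ without derivatives is Steffensen's method,
$$
r_n=F(x_n)-g,\qquad A_n=[x_n,x_n+r_n;F],\qquad x_{n+1}=x_n-A_n^{-1}r_n,\qquad n\ge0, \tag{1}
$$
where $[u,v;F]$ is the componentwise divided difference. Its order is two at a nonsingular solution of a smooth system; see [5] for the semilocal theory.

Ezquerro and Hernández-Verón [6] reach nondifferentiable systems through the conditions
$$
\|A_0^{-1}\|\le\beta,\qquad \big\|[x,y;F]-[u,v;F]\big\|\le L+K\big(\|x-u\|+\|y-v\|\big). \tag{2}
$$
For $K=0$, their Theorem 2 requires $\beta L<1/2$, and its proof gives
$$
R:=\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le P:=\frac{\beta L}{1-\beta L}. \tag{3}
$$
Here $R$ is the root convergence factor of [11].

Estimate (3) looks pessimistic. The errors in the nondifferentiable example of [6] decrease quadratically. Moreover, by Rademacher's theorem, $F'(x^*)$ exists for almost every $g$, and in one dimension this alone makes (1) superlinear. One may therefore expect linear convergence to be confined to exceptional data $(x_0,g)$.

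The first aim of this paper is to show that this is false in every dimension $m\ge2$, and to find the true rate. Suppose that the divided differences range over a box of invertible matrices for which (3) applies. We define a number $\rho(J)$, positive exactly when $J$ is not diagonal, and prove that $R\le\rho(F'(x^*))$ whenever $F'(x^*)$ exists (Theorem 2). Our main result is that, for a Baire-typical $F$ in this class,
$$
R=\rho\big(F'(x^*)\big)\quad\text{for almost every }(x_0,g)
$$
(Theorem 8 and Corollary 9).

The second aim is to see how far (3) can be improved for random data when $m\ge2$ and $K=0$ (Theorem 10). If $\beta L<1/2$, a single function can make $R$ as close to $P$ as we wish, with probability as close to one as we wish. If $1/2<\beta L<1$, a single function can violate any prescribed rate of convergence, again with probability close to one.

Earlier superlinear results for secant and Steffensen-type methods on nonsmooth equations use additional structure, such as semismoothness [1,12] or piecewise smoothness [7]. The closest negative result known to us is Kummer's example [9] of a Lipschitz function for which Newton's method fails from almost every starting point. It concerns one right-hand side, with the irregularity concentrated at the corresponding solution. Here one function has to obstruct almost all solutions at once, while being differentiable at them. For a different algorithm, that of Barzilai and Borwein, linear lower bounds on sets of positive measure were recently obtained in [10]. Our use of Baire's theorem and of fine sawtooth perturbations is borrowed from the theory of differential inclusions [3].

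Throughout, we use the max-norm and its induced matrix norm. We write $e_1,\dots,e_m$ for the unit vectors, $(v)_i$ for the entries of $v$, $\|\cdot\|_\infty$ for the uniform norm of a function, and $\operatorname{spr}$ for the spectral radius.

## 2. Starting condition for the divided differences

If $u_j\ne v_j$ for all $j$, the divided difference used in [6] is given by
$$
[u,v;F]\,e_j=\frac{F(p_j)-F(p_{j-1})}{u_j-v_j},\qquad p_j=(u_1,\dots,u_j,v_{j+1},\dots,v_m)^T .
$$

A *box* is a set of $m\times m$ matrices obtained by letting each entry range over a compact interval of positive length. We fix a box $\mathcal M$ of invertible matrices, and denote by $\mathcal F=\mathcal F(\mathcal M)$ the set of functions $F:\mathbb R^m\to\mathbb R^m$ whose divided differences all belong to $\mathcal M$. Equivalently, $F$ is Lipschitz and $F'\in\mathcal M$ almost everywhere. These functions satisfy the second condition of (2) with $K=0$ and $L=\operatorname{diam}\mathcal M$. (If $u_j=v_j$, column $j$ may be taken from any matrix of $\mathcal M$.)

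For $F\in\mathcal F$ and any $u,v$, we have $F(u)-F(v)=B(u-v)$ with some $B\in\mathcal M$. Hence, with $\Lambda$ depending only on $\mathcal M$,
$$
\Lambda^{-1}\|u-v\|\le\|F(u)-F(v)\|\le\Lambda\|u-v\|. \tag{4}
$$
By invariance of domain, $F$ is a homeomorphism of $\mathbb R^m$. Thus $x^*=F^{-1}(g)$ always exists, and $F$ and $F^{-1}$ preserve null sets.

With locally uniform convergence, $\mathcal F$ is completely metrizable, and $x^*$ is continuous in $(F,g)$. A property holds for a *typical* $F$ if it holds on a countable intersection of dense open subsets of $\mathcal F$.

Step $n$ of (1) is *regular* if no entry of $r_n$ vanishes, so that no division by zero occurs. A sequence is regular if all its steps are. The *vertices* of step $n$ are the points $p_j=x_n+\Pi_jr_n$, $0\le j\le m$, where $\Pi_j$ is the projection onto the last $m-j$ coordinates. They satisfy
$$
F(p_j)-g=r_n+A_n(p_j-x_n). \tag{5}
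$$
Regular steps use only values of $F$, which gives the following stability property.

**(S)** *If steps $0,\dots,n$ are regular for $(F,x_0,g)$, they are regular for all nearby triples, and their vertices and $x_{n+1}$ depend continuously on the triple.*

Finally, $x_{n+1}-x^*=(I-A_n^{-1}B)(x_n-x^*)$ for some $B\in\mathcal M$. So every regular sequence converges to $x^*$ if
$$
\|I-A^{-1}B\|<1\quad\text{for all }A,B\in\mathcal M. \tag{6}
$$
By the Banach lemma, (6) holds if some $A_0\in\mathcal M$ satisfies $\|A_0^{-1}\|\operatorname{diam}\mathcal M<1/2$, which is the condition of [6]. We assume (6) only where we say so.

## 3. An upper bound for the rate

Fix $J\in\mathcal M$ and put
$$
T_A=I-JA^{-1}=(A-J)A^{-1},\qquad A\in\mathcal M .
$$
Write $A\to B$ if, for each $i$, row $i$ of $A-J$ or column $i$ of $B-J$ is zero. A *chain* is a sequence $B_1\to\dots\to B_n$ in $\mathcal M$. It is a *cycle* if also $B_n\to B_1$. Define
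$$
\rho_n(J)=\sup_{\text{chains}}\|T_{B_n}\cdots T_{B_1}\|,\qquad \rho(J)=\lim_{n\to\infty}\rho_n(J)^{1/n}.
$$
The limit exists because $\rho_n$ is submultiplicative.

We first collect some properties of $\rho$. Part (i) is a version of a theorem of Dai [4], and we prove it by the lifting device of Kozyakin [8].

**Lemma 1.**

(i) *$\rho(J)$ is the supremum of $\operatorname{spr}(T_{B_n}\cdots T_{B_1})^{1/n}$ over all cycles, and $\rho$ is lower semicontinuous on $\mathcal M$.*

(ii) *If $A\in\mathcal M$ differs from $J$ in a single off-diagonal entry, then $\rho(J)\ge|1-\det J/\det A|$.*

(iii) *$\rho(J)=0$ if and only if $J$ is diagonal.*

(iv) *$\rho(J)\le\operatorname{diam}\mathcal M\cdot\max_{A\in\mathcal M}\|A^{-1}-D\|$ for every diagonal matrix $D$.*

**Proof.** (i) Take a space with basis $f_S$, $S\subset\{1,\dots,m\}$, and the $\ell^1$-norm. Let $I(A)$ be the set of indices of the nonzero rows of $A-J$. Set $U_Af_S=f_{I(A)}$ if the columns of $A-J$ indexed by $S$ vanish, and $U_Af_S=0$ otherwise. The product $U_{B_n}\cdots U_{B_1}$ has norm one for a chain and vanishes otherwise. Its spectral radius is one for a cycle and zero otherwise.

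The Berger–Wang theorem [2] states that, for a bounded set of matrices,
$$
\lim_n\,\sup_V\|V\|^{1/n}=\sup_n\,\sup_V\operatorname{spr}(V)^{1/n},
$$
where $V$ runs over the products of length $n$. Applied to $\{U_A\otimes T_A:A\in\mathcal M\}$, it gives the formula.

Given a cycle for $J$ and a matrix $\tilde J\in\mathcal M$, replace each entry of $B_l$ that agrees with $J$ by the corresponding entry of $\tilde J$. The result is a cycle for $\tilde J$, which tends to the original one as $\tilde J\to J$. This proves lower semicontinuity.

(ii) We have $A\to A$, the matrix $T_A$ has rank one, and $\det(I-T_A)=\det J/\det A$.

(iii), (iv) If $J$ is not diagonal, then $(J^{-1})_{jk}\ne0$ for some $j\ne k$. Since $\det(J+te_ke_j^T)=(1+t(J^{-1})_{jk})\det J$, part (ii) gives $\rho(J)>0$.

If $A\to B$ and $D$ is diagonal, then $(B-J)D(A-J)=0$. Hence $T_BT_A=(B-J)(B^{-1}-D)T_A$, and (iv) follows by iteration. If $J$ is diagonal, the identity
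$$
T_B=JB^{-1}(B-J)J^{-1} \tag{7}
$$
gives $T_BT_A=0$, so that $\rho(J)=0$. □

**Theorem 2.** *Let $F\in\mathcal F$. Suppose that the sequence (1) is regular and converges to $x^*$, and that $J=F'(x^*)$ exists. Then $R\le\rho(J)$. If $J$ is diagonal, in particular if $m=1$, then $\|x_{n+1}-x^*\|=o(\|x_n-x^*\|)$.*

**Proof.** The vertices of step $n$ and the point $x_{n+1}$ lie within $O(\|r_n\|)$ of $x^*$. Differentiability at $x^*$ therefore gives
$$
r_{n+1}=T_{A_n}r_n+o(\|r_n\|),\qquad (r_n)_i\,(A_n-J)e_i=o(\|r_n\|). \tag{8}
$$
Fix $k$. Take a subsequence along which $\|r_{n+k}\|/\|r_n\|$ tends to its upper limit, and along which $r_{n+l}/\|r_n\|\to v_l$ and $A_{n+l}\to B_l$ for $0\le l\le k$. By (8), $v_{l+1}=T_{B_l}v_l$, and column $i$ of $B_l-J$ vanishes whenever $(v_l)_i\ne0$.

Whenever $(v_{l+1})_i=0$, replace row $i$ of $B_l$ by row $i$ of $J$. With $w=B_l^{-1}v_l$ we have $(B_l-J)w=v_{l+1}$, so the replacement does not change $B_lw$. Both properties above are therefore preserved, and now $B_0,\dots,B_{k-1}$ is a chain. Thus
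$$
\limsup_n\|r_{n+k}\|/\|r_n\|\le\rho_k(J).
$$
By (4), $R\le\rho_k(J)^{1/k}$, and we let $k\to\infty$.

If $J$ is diagonal, then $(B_0-J)J^{-1}v_0=0$, and $v_1=0$ by (7). The case $k=1$ gives the last assertion. □

## 4. A matching lower bound

Let $m\ge2$. By (8), a slow step needs a residual with a very small entry, so that $F$ is sampled on a scale much finer than the error. We first construct perturbations of a linear function for which this happens many times in succession. We then show how to bring an arbitrary convergent sequence to the start of such a run.

We call a matrix *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every matrix is generic. If $J$ is generic, so is $J^{-1}$, and all the matrices $I+\Pi_jJ$ are invertible.

### 4.1. Long runs of slow steps

In this subsection, $J\in\operatorname{int}\mathcal M$ is generic, $0<\theta\le1$ and $\theta<\rho(J)$.

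**Lemma 3.** *There are vectors $v_l$, matrices $B_l$ $(l\ge0)$, constants $c,C>0$ and a box $\mathcal M'\subset\operatorname{int}\mathcal M$ such that, with $S_l=\{i:(v_l)_i=0\}$:*

(a) *$v_{l+1}=T_{B_l}v_l$ and $c\theta^l\le\|v_l\|\le C\theta^l$;*

(b) *$B_l-J$ vanishes outside the columns indexed by $S_l$;*

(c) *$S_0=\{m\}$ and $\|B_0-J\|<1$;*

(d) *$J$, $2J-B_0$ and all the $B_l$ belong to $\operatorname{int}\mathcal M'$.*

**Proof.** Take a cycle $B_1,\dots,B_p$ such that $V=T_{B_p}\cdots T_{B_1}$ has $\operatorname{spr}V>\theta^p$. Replacing each $B_l$ by $J+t(B_l-J)$, with a suitable $t\in(0,1)$, we obtain a cycle in $\operatorname{int}\mathcal M$ with $\operatorname{spr}V=\theta^p$. Extend it periodically.

Choose $v_1\ne0$ in the real invariant line or plane of an eigenvalue of $V$ of modulus $\theta^p$, and put $v_{l+1}=T_{B_l}v_l$. The bounds in (a) hold for $l\equiv1\pmod p$, and hence for all $l\ge1$ after adjusting the constants. Each $v_l$ lies in the range of $B-J$, where $B$ precedes $B_l$ in the cycle. So $(v_l)_i\ne0$ implies that row $i$ of $B-J$ is nonzero, and (b) follows.

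Now put $v_0=(1,\dots,1,0)^T$. Since $J$ is generic, $(J^{-1}v_0)_m\ne0$. Multiply all $v_l$, $l\ge1$, by a small constant and set
$$
s=J^{-1}(v_1-v_0),\qquad B_0=J-v_1e_m^T/(s)_m .
$$
Then $B_0s=-v_0$, so $T_{B_0}v_0=v_1$, and $B_0$ is as close to $J$ as we wish. Only finitely many matrices occur, so $\mathcal M'$ exists. □

Properties (a)–(d) persist, with $c$ and $C$ rescaled, if all the $v_l$ are multiplied by one positive number. For $z\in\mathbb R^m$, consider the system
$$
J(x-z)+v_0+\Psi(x)=0 \tag{9}
$$
and the points $X_l(z)=z+J^{-1}(v_l-v_0)$. If $\Psi=0$, the residual at $X_l(z)$ is $v_l$. The next lemma makes Steffensen's method follow these points, with one function $\Psi$ for many values of $z$.

**Lemma 4.** *Let $\nu$ be an absolutely continuous probability measure with compact support, $k\ge1$ and $\eta>0$. There is $\Psi$, with $\|\Psi\|_\infty<\eta$ and $J+\Psi\in\mathcal F(\mathcal M')$, such that the following holds for $z$ in a set of $\nu$-measure greater than $0.24$. Steffensen's method for (9), started at $z$, performs $k$ regular steps, and $\|x_l-X_l(z)\|<\eta$ for $0\le l\le k$.*

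**Proof.** Call a point *$l$-good* for $(\Psi,z)$ if the method started there performs $k-l$ regular steps, and the starting point and its successors are at distance less than $\eta$ from $X_l(z),\dots,X_k(z)$, respectively. By (S), this condition is open in the point, $\Psi$ and $z$ jointly.

Call $\Psi$ *$\gamma$-thin* if $J+\Psi\in\mathcal F(\mathcal M')$ and $\Psi(u)=\sum_i\psi_i(u_i)$, where the functions $\psi_i:\mathbb R\to\mathbb R^m$ vanish outside a compact set $E$ of length less than $\gamma$. Then $\|\Psi\|_\infty=O(\gamma)$. We prove the following by descending induction on $l=k,\dots,1$.

**(H$_l$)** *For every $\gamma>0$ there is a $\gamma$-thin $\Psi$ such that, for $z$ outside a set of $\nu$-measure less than $\gamma$, some $l$-good point is at distance less than $\gamma$ from $X_l(z)$.*

For $l=k$, take $\Psi=0$. Let $0\le l<k$ and assume (H$_{l+1}$).

*Step 1: a finite list of matrices.* Let $\mathcal B$ be a small neighbourhood of $B_l$ among the matrices that agree with $J$ outside the columns $S_l$. We take $\mathcal B\subset\operatorname{int}\mathcal M'$. If $l=0$, we also require $\|B-J\|<1$ and $2J-B\in\operatorname{int}\mathcal M'$ for $B\in\mathcal B$.

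Take $\Psi$ from (H$_{l+1}$) with a small parameter $\gamma'$. For $B\in\mathcal B$, let $\Gamma(B)$ be the open set of those $z$ such that

- no coordinate of $X_l(z)$ or $X_l(z)+v_l$ belongs to $E$, and
- $X_l(z)-B^{-1}v_l$ is $(l+1)$-good for $(\Psi,z)$.

The vector $s=X_{l+1}(z)-X_l(z)=-B_l^{-1}v_l$ satisfies $(J-B_l)s=v_{l+1}\ne0$. So $(s)_i\ne0$ for some $i\in S_l$. If $X_l(z)+s'$ is $(l+1)$-good and $\|s'-s\|<\gamma'$, then
$$
B=B_l-B_l(s'-s)e_i^T/(s')_i
$$
belongs to $\mathcal B$ for small $\gamma'$ and satisfies $Bs'=-v_l$. The first condition above fails only on a set whose $\nu$-measure tends to zero with $\gamma'$.

Consequently, for any $\gamma>0$, there are a $(\gamma/2)$-thin $\Psi$ and finitely many $B^1,\dots,B^M\in\mathcal B$ with
$$
\nu\Big(\bigcup_a\Gamma(B^a)\Big)>1-\gamma. \tag{10}
$$
By openness, the $B^a$ can be taken from any dense subset of $\mathcal B$.

*Step 2: the case $l\ge1$.* Choose $\kappa>0$ with $J-\kappa(B^a-J)\in\mathcal M'$ for all $a$, and distinct points $c_a\in(0,1)$. Let $\zeta_a$ be piecewise linear functions of period one, vanishing near the integers, with disjoint supports, and such that
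$$
-\kappa\le\zeta_a'\le1,\qquad \zeta_a(t)=t-c_a\ \text{ near }c_a .
$$
Their supports can occupy an arbitrarily small part of each period.

Take $W>\|X_l(z)\|$ for all $z\in\operatorname{supp}\nu$. On every interval $[j\sigma,(j+1)\sigma]\subset[-W,W]\setminus E$, $j\in\mathbb Z$, add to $\psi_i(t)$ the function
$$
\sigma\sum_a\zeta_a(t/\sigma)\,(B^a-J)e_i .
$$
If the supports of the $\zeta_a$ are short enough, the resulting function $\Psi_\sigma$ is $\gamma$-thin for every $\sigma>0$. It tends uniformly to $\Psi$ as $\sigma\to0$.

Fix $z\in\Gamma(B^a)\cap\operatorname{supp}\nu$ and an index $h\notin S_l$. The entries of $J^{-1}e_h$ are rationally independent. By Kronecker's theorem, the segment $\{tJ^{-1}e_h:|t|\le\sigma^{-1/2}\}$ is $o(1)$-dense modulo $\mathbb Z^m$. So there is $t_\sigma$, with $|t_\sigma|\le\sqrt\sigma$, such that every coordinate of
$$
x^\sigma=X_l(z)+t_\sigma J^{-1}e_h
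$$
lies within $o(\sigma)$ of $\sigma(c_a+\mathbb Z)$. The residual at $x^\sigma$, for $\Psi_\sigma$, is
$$
v_l+t_\sigma e_h+o(\sigma).
$$
As $J+\Psi_\sigma$ is a homeomorphism, we can move $x^\sigma$ by $o(\sigma)$ so that no entry of this residual vanishes.

The divided difference of the step from $x^\sigma$ is exactly $B^a$ for small $\sigma$. Indeed, if $i\in S_l$, the $i$th increment is $o(\sigma)$, so both ends lie where $\zeta_a$ has slope one. If $i\notin S_l$, then $\psi_i$ has not been changed and vanishes at both ends.

The next iterate therefore tends to $X_l(z)-(B^a)^{-1}v_l$. By openness, $x^\sigma$ is $l$-good for $(\Psi_\sigma,z)$ for all small $\sigma$. Fatou's lemma and (10) give (H$_l$).

*Step 3: the case $l=0$.* Now the starting point cannot be moved. Write $B^a=J+b^ae_m^T$, where we may assume $0<|(b^a)_m|<1$. Take $\gamma<0.01$ so small that $\|\Psi\|_\infty<\eta/2$.

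Choose disjoint compact sets $Y_a\subset\Gamma(B^a)$ of total $\nu$-measure greater than $0.99$. Choose smooth functions $0\le\chi_a\le1$, equal to one near $Y_a$, with disjoint compact supports contained in the respective $\Gamma(B^a)$. Put
$$
\Psi_\sigma(u)=\Psi(u)+\sigma\operatorname{dist}(u_m/\sigma,\mathbb Z)\sum_a\chi_a(u)\,b^a .
$$
Since $\Psi=0$ on $\Gamma(B^a)$, the derivative of $J+\Psi_\sigma$ on the support of $\chi_a$ is $J\pm\chi_ab^ae_m^T+O(\sigma)$. So $J+\Psi_\sigma\in\mathcal F(\mathcal M')$ for small $\sigma$.

Let $z\in Y_a$, and suppose that the fractional part $t$ of $(z)_m/\sigma$ lies in $(0,1/4)$. The residual at $z$ is $v_0+\sigma tb^a$, which has no zero entry. As $0<t(1+(b^a)_m)<1/2$, the last column of the divided difference is $Je_m+b^a$. The other columns tend to those of $J$ as $\sigma\to0$. By compactness and openness, all such $z$ are $0$-good for $(\Psi_\sigma,z)$ when $\sigma$ is small. Since $\nu$ is absolutely continuous, their measure tends to $\frac14\nu(\bigcup_aY_a)>0.24$. □

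Next, we confine the perturbation to a cube.

**Lemma 5.** *Let $Q$ be a closed cube, $\nu$ an absolutely continuous probability measure on $Q$, and $\gamma>0$. There is $d>0$ such that, for every $k\ge1$, some function $\Phi$ has the following properties:*

(a) *$\Phi=0$ outside $Q$, $\|\Phi\|_\infty\le\gamma$ and $J+\Phi\in\mathcal F$;*

(b) *for $z$ in a set of $\nu$-measure greater than $1/5$, Steffensen's method for $J(x-z)+\Phi(x)=0$, started at $z$, performs $k$ regular steps, their vertices and $x_k$ lie in $Q$, and $\|r_k\|\ge d\theta^k$.*

**Proof.** Take a closed cube $Q_0\subset\operatorname{int}Q$ with $\nu(Q_0)>0.9$, and a smooth $0\le\chi\le1$ supported in $Q$ and equal to one near $Q_0$. Multiply all the $v_l$ by a small $\tau>0$. Apply Lemma 4 to the normalised restriction of $\nu$ to $Q_0$, with $\eta\le\tau$, and put $\Phi=\chi\,(v_0+\Psi)$. Then $\|\Phi\|_\infty\le2\tau$ and
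$$
J+\Phi'=(1-\chi)J+\chi(J+\Psi')+O(\tau).
$$
Since $\mathcal M'\subset\operatorname{int}\mathcal M$, part (a) holds for small $\tau$.

Since $\theta\le1$, the iterates and vertices given by Lemma 4 lie within $O(\tau)$ of $z$, uniformly in $k$. So they lie where $\chi=1$ for a small $\tau$ independent of $k$. Finally, $r_k=v_k+O(\eta)$ and $\|v_k\|\ge c\tau\theta^k$. We take $d=c\tau/2$ and $\eta$ small enough, and note that $0.9\cdot0.24>1/5$. □

### 4.2. Sequences that terminate

From now on, $\omega=(x_0,g)$ denotes the data and $\mu$ the standard Gaussian measure on $\mathbb R^{2m}$.

**Lemma 6.** *The functions $F$ with the following properties are dense in $\mathcal F$:*

(a) *$F$ is of class $C^2$, $F''$ is bounded, and $F'$ takes values in a compact subset of $\operatorname{int}\mathcal M$;*

(b) *for almost every $\omega$, the sequence (1) is regular and $F'(x^*)$ is generic.*

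**Proof.** Mollifying, and taking convex combinations with a linear map from $\operatorname{int}\mathcal M$, shows that the functions with (a) are dense. Add to such a function the random function
$$
\Xi(u)=e^{-u^Tu}\sum_{\alpha\in\mathbb N_0^m}c_\alpha u^\alpha\xi_\alpha .
$$
Here the $\xi_\alpha$ are independent standard Gaussian vectors. The numbers $c_\alpha>0$ are so small that the series converges almost surely in the uniform $C^2$-norm, with expected norm as small as we wish.

By polynomial interpolation, the values of $\Xi$ at finitely many distinct points form a nondegenerate Gaussian vector. So, given its values at finitely many points, its values at new points have a joint density. By successive conditioning, this remains true when each point is a Borel function of the values seen before.

Fix $\omega$, and suppose that $x_n$ is not a vertex of an earlier step. Then $r_n$ has a conditional density. Almost surely, step $n$ is regular, and its other $m$ vertices are distinct and new, since their last coordinate is $(x_n+r_n)_m$. Hence $A_n$ has a conditional density. Almost surely it is invertible, and $A_n(x_n-p)\ne r_n$ for each vertex $p$ used so far. This means that $x_{n+1}$ is new. By induction, the sequence is almost surely regular.

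Also, $\Xi'(u)$ has a density for each fixed $u$. By Fubini's theorem, almost every realisation gives a function whose sequence is regular for almost every $\omega$ and whose derivative is generic almost everywhere. A small such realisation satisfies (a) and (b). □

We say that $\omega$ is *terminating* for $G\in\mathcal F$ if, for some index $n_*$,

- steps $0,\dots,n_*$ are regular, and
- the vertices of step $n_*$ differ from $x^*$ and lie, together with $x^*$, in an open cube on which $G$ is affine with a generic matrix in $\operatorname{int}\mathcal M$.

In this case $x_{n_*+1}=x^*$, so this iterate no longer depends on $x_0$.

**Lemma 7.** *Let $F$ be as in Lemma 6 and $\epsilon>0$. There is $G\in\mathcal F$ with $\|G-F\|_\infty<\epsilon$ such that, outside a set of $\mu$-measure less than $\epsilon$, all data for which the sequence of $F$ converges to $F^{-1}(g)$ are terminating for $G$.*

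**Proof.** For $G\in\mathcal F$ of class $C^1$, extend (1) to nonregular steps by taking as column $j$ the mean of $\partial_jG$ between $p_{j-1}$ and $p_j$. The extended iterates are continuous in $G$ for the uniform $C^1$-distance. Each step uses $G$ only in arbitrarily small neighbourhoods of its vertices.

*Step 1.* Fix $\omega$ for which the sequence of $F$ is regular and converges to $x^*$, and $J=F'(x^*)$ is generic. We claim that every $G$ close enough to $F$ in the $C^1$-distance has the following property, where $x^*$ now stands for $G^{-1}(g)$.

**(∗)** *The extended sequence converges to $x^*$. Moreover, if $x_l\ne x^*$ for all $l<n$, then step $n$ is regular or $x_n$ is not a vertex of an earlier step.*

For $x$ near $x^*$, the vertices and the next iterate $x^+$ satisfy
$$
p_j-x^*=(I+\Pi_jB)(x-x^*),\qquad x^+-x^*=(I-A^{-1}B)(x-x^*),
$$
with $A$ and $B$ close to $J$. So there are $c\in(0,1)$ and $\delta>0$ such that, for all $G$ near $F$ and $\|x-x^*\|<\delta$,
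$$
\|p_j-x^*\|\ge c\|x-x^*\|,\qquad \|x^+-x^*\|\le\tfrac c2\|x-x^*\|. \tag{11}
$$

For $F$ itself, no vertex equals $x^*$, since otherwise (5) would make the next residual zero. Choose $n_0$ with $\|x_{n_0}-x^*\|<\delta$. Then choose $n_1\ge n_0$ such that $x_{n_1}$ is strictly closer to $x^*$ than all vertices of the steps before $n_0$. These inequalities and the regularity of steps $0,\dots,n_1$ persist for $G$ near $F$.

By (11), the sequence of $G$ converges. If $n>n_1$ and $x_l\ne x^*$ for $l<n$, then $x_n$ is strictly closer to $x^*$ than every earlier vertex. This proves (∗).

*Step 2.* Take a grid of cubes $Q$ of side $\sigma$. Let $\ell_Q$ be an affine function that agrees with $F$ at the centre of $Q$ and has a generic matrix within $\sigma$ of $F'$ there. Let $\chi_Q$ be a smooth cutoff supported in $Q$, with gradient $O(\sigma^{-3/2})$, equal to one on the concentric open cube of side $\sigma-\sigma^{3/2}$. We call this smaller cube the core of $Q$. The function
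$$
G=F+\sum_Q\chi_Q(\ell_Q-F)
$$
is at $C^1$-distance $O(\sqrt\sigma)$ from $F$. So, for small $\sigma$, $G'$ takes values in a compact subset of $\operatorname{int}\mathcal M$. By (4), the probability that $G^{-1}(g)$ lies in a core tends to one.

Fix $\sigma$ so small that, apart from a set of measure less than $\epsilon/2$, the data under consideration satisfy (∗) and have $x^*$ in a core. For these data, some step has all its vertices in that core, so the extended sequence reaches $x^*$. Let $n_*$ be the first index with $x_{n_*}=x^*$.

*Step 3.* It remains to remove the nonregular steps $n\le n_*$, one of which is step $n_*$. By (∗), each corresponding $x_n$ differs from all earlier vertices.

Take a second, sufficiently fine grid, translated so that almost surely none of these $x_n$ lies on a face. Choose smooth cutoffs $\tilde\chi_Q$ supported in its cubes, with sufficiently large cores, and keep a sufficiently large finite set of cubes. Apart from data of measure less than $\epsilon/4$, each such $x_n$ lies in the core of a retained closed cube $Q_n$ that contains no earlier vertex. Put
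$$
G_\xi=G+\sum_Q\tilde\chi_Q\,\xi_Q,\qquad \xi_Q\in[-t,t]^m .
$$

For small $t$, all $G_\xi$ belong to $\mathcal F$. Moreover, after discarding further data of measure less than $\epsilon/4$, the following statements hold for all $\xi$:

- the regular steps before $n_*$ remain regular;
- for each of the other steps $n\le n_*$, the point $x_n$ remains in the core of $Q_n$, and the earlier vertices remain outside $Q_n$;
- the solution and the vertices of step $n_*$ lie in an open cube contained in a core of each grid.

For a step $n$ of the second kind, $x_n$ does not depend on $\xi_{Q_n}$, and $r_n=G(x_n)-g+\xi_{Q_n}$. So this step is regular for almost every $\xi$. By Fubini's theorem, one $\xi$ works for almost all remaining data.

Finally, $G_\xi$ is affine near its solution with a generic matrix $B$, and the vertices of step $n_*$ satisfy $p_j-x^*=(I+\Pi_jB)(x_{n_*}-x^*)\ne0$. Thus $G_\xi$ is the required function. □

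### 4.3. The rate for a typical function

**Theorem 8.** *Let $m\ge2$, let $\mathcal M$ be a box of invertible matrices, and let $\varepsilon_n>0$ tend to zero. For a typical $F\in\mathcal F(\mathcal M)$, the following holds for almost every $(x_0,g)$. The sequence (1) is regular, $J=F'(x^*)$ exists, and*
$$
\limsup_{n\to\infty}\frac{\|x_n-x^*\|}{\varepsilon_n\theta^n}=\infty \tag{12}
$$
*for every $\theta\in(0,1]$ with $\theta<\rho(J)$.*

**Proof.** By (S), the probability that one of the first $n$ steps is not regular is upper semicontinuous in $F$. By Lemma 6 it vanishes on a dense set, and hence for a typical $F$. Differentiability at $x^*$ for almost every $g$ follows from (4) and Rademacher's theorem.

Fix $\theta\in(0,1]$, an integer $N\ge1$, and a compact set $\mathcal C\subset\{J\in\mathcal M:\rho(J)>\theta\}$. Let $\mathbf 1=(1,\dots,1)^T$. Let $Z(F)$ be the set of data such that, for every $n\ge N$,

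- $[x^*+\mathbf 1/n,\,x^*;F]\in\mathcal C$, and
- if steps $0,\dots,n-1$ are regular, then $\|x_n-x^*\|\le\sqrt{\varepsilon_n}\,\theta^n$.

It suffices to prove that $\mu(Z(F))=0$ for a typical $F$. Indeed, the divided differences in the first condition tend to $F'(x^*)$ when it exists. By Lemma 1(i), the set $\{\rho>\theta\}$ is covered by the relative interiors of countably many such $\mathcal C$. We may then take all $N$, all rational $\theta$ and all these $\mathcal C$ at once.

By (S), the set $\{(F,\omega):\omega\in Z(F)\}$ is closed. Hence
$$
\mu\big(Z(G)\setminus Z(F)\big)\to0\quad\text{as }G\to F. \tag{13}
$$
In particular, $\mu(Z(\cdot))$ is upper semicontinuous. So we only need to show that
$$
\alpha:=\inf_{F\in\mathcal U}\mu(Z(F))=0
$$
for every nonempty open set $\mathcal U\subset\mathcal F$. Suppose that $\alpha>0$, and let $0<\epsilon<\alpha/4$.

*Step 1: termination.* Choose $F_0\in\mathcal U$ as in Lemma 6, with $\mu(Z(F_0))<\alpha+\epsilon$. For almost all data in $Z(F_0)$, the sequence is regular and therefore converges to $x^*$. Lemma 7 and (13) give $F_1\in\mathcal U$ and a set $Z_1\subset Z(F_1)$ of terminating data with
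$$
\mu(Z(F_1))<\alpha+2\epsilon,\qquad \mu(Z_1)\ge\alpha-2\epsilon .
$$
For $\omega\in Z_1$, write $z=F_1^{-1}(g)$, and let $O_\omega$ be the open cube in the definition of termination. The matrix of $F_1$ on $O_\omega$ belongs to $\mathcal C$.

*Step 2: separating $z$ from the last vertices.* Take a fine grid whose faces almost surely avoid $z$ and the vertices of step $n_*$. Apart from data of measure less than $\epsilon$, the closed grid cube containing $z$ lies in $O_\omega$ and contains none of these $m+1$ vertices.

Select each grid cube independently with probability $1/2$. For each such $\omega$, with probability at least $2^{-m-2}$, the cube of $z$ is selected and those of the vertices are not. By Fubini's theorem, we can fix a selection, a finite family $\mathcal Q$ of selected cubes and a set $Z_2\subset Z_1$ such that:

- $\mu(Z_2)\ge2^{-m-2}(\alpha-4\epsilon)$;
- on each $Q\in\mathcal Q$, the function $F_1$ is affine, with a generic matrix $J_Q\in\mathcal C\cap\operatorname{int}\mathcal M$;
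- for $\omega\in Z_2$, the point $z$ lies in a cube of $\mathcal Q$, and the vertices of step $n_*$ lie outside all of them.

*Step 3: inserting a slow run.* By (S) and (13), there is $\gamma>0$ such that every $G\in\mathcal F$ with $\|G-F_1\|_\infty\le\gamma$ satisfies:

- $G\in\mathcal U$ and $\mu(Z(G)\setminus Z(F_1))<\epsilon$;
- for the data in $Z_2$, outside a set of measure less than $\epsilon$, steps $0,\dots,n_*$ are regular, and the vertices of step $n_*$ lie in $O_\omega\setminus\bigcup\mathcal Q$.

For each $Q\in\mathcal Q$, apply Lemma 5 to $J_Q$, $\gamma$ and the law of $z$ conditional on $\omega\in Z_2$ and $z\in Q$. We omit the cubes for which this event is null. The law is absolutely continuous by (4). Let $d$ be the least of the resulting constants. Choose $k\ge N$ such that $\sqrt{\varepsilon_n}<d/\Lambda$ for all $n\ge k$, and put
$$
G=F_1+\sum_Q\Phi_Q .
$$
Then $G\in\mathcal F$ and $\|G-F_1\|_\infty\le\gamma$.

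For the nonexceptional data in $Z_2$, step $n_*$ for $G$ uses only values of the affine function $F_1|_{O_\omega}$. Hence $x_{n_*+1}=z$ exactly, although the earlier iterates may have moved. On the cube $Q$ containing $z$, we have
$$
G(x)-g=J_Q(x-z)+\Phi_Q(x).
$$
Lemma 5(b) thus applies on a subset of $Z_2$ of measure at least $\frac15\mu(Z_2)-\epsilon$. On this subset, with $n=n_*+1+k$, steps $0,\dots,n-1$ are regular and
$$
\|x_n-G^{-1}(g)\|\ge\Lambda^{-1}d\,\theta^k>\sqrt{\varepsilon_n}\,\theta^n .
$$
These data belong to $Z(F_1)\setminus Z(G)$. Therefore
$$
\alpha\le\mu(Z(G))\le\alpha+4\epsilon-\tfrac15\,2^{-m-2}(\alpha-4\epsilon),
$$
which is false for small $\epsilon$. □

Combining Theorem 8, for $\varepsilon_n=1/(n+1)$, with Theorem 2 and Lemma 1(iii), we obtain the exact rate.

**Corollary 9.** *Let $m\ge2$ and let $\mathcal M$ satisfy (6). For a typical $F\in\mathcal F(\mathcal M)$ and almost every $(x_0,g)$, Steffensen's method is well defined, converges to $x^*$, and*
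$$
\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}=\rho\big(F'(x^*)\big).
$$
*For these $F$ and data, the convergence is superlinear if and only if $F'(x^*)$ is diagonal. In particular, if $\mathcal M$ contains no diagonal matrix, superlinear convergence occurs only on a null set of data.*

## 5. Domain of parameters

We now return to conditions (2) with $K=0$. The data are drawn from any absolutely continuous probability measure on $\mathbb R^{2m}$, fixed in advance.

**Theorem 10.** *Let $m\ge2$, $\beta,L>0$, $\beta L<1$ and $P=\beta L/(1-\beta L)$. Let $\theta\in(0,1]$ satisfy $\theta<P$, let $\varepsilon_n>0$ tend to zero, and let $\epsilon>0$. There is a bi-Lipschitz homeomorphism $F$ of $\mathbb R^m$ such that:*

(a) *the second condition of (2) holds with this $L$ and $K=0$;*

(b) *Steffensen's method is well defined for almost all data;*

(c) *with probability greater than $1-\epsilon$, we have $\|A_0^{-1}\|\le\beta$, the function $F$ is differentiable at $x^*$, and (12) holds.*

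**Proof.** Choose $a>1/\beta$ and $0<\ell<L$ with $\ell/(a-\ell)>\theta$. Let $J_0$ be $a$ times the permutation matrix that interchanges $e_1$ and $e_2$. Let $\mathcal M$ be the box in which entry $(2,1)$ ranges over $[a-\ell,a]$ and every other entry is within $\eta$ of that of $J_0$. For small $\eta$, its matrices are invertible and $\operatorname{diam}\mathcal M\le\ell+2m\eta\le L$.

Suppose that $J\in\mathcal M$ and $J_{21}>a-\eta$, and obtain $A$ from $J$ by changing this entry to $a-\ell$. Then $|1-\det J/\det A|\to\ell/(a-\ell)$, uniformly in $J$, as $\eta\to0$. By Lemma 1(ii), we can fix $\eta$ so that $\rho(J)>\theta$ for all such $J$.

By Baire's theorem, there are functions $F_k$ that satisfy the conclusion of Theorem 8 and tend to $u\mapsto J_0u$. For almost all data, their first divided differences tend to $J_0$, and $\|J_0^{-1}\|=1/a<\beta$. So $\|A_0^{-1}\|\le\beta$ with probability tending to one.

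The functions $a-(F_k')_{21}$ are nonnegative, and integration in the first variable shows that they tend to zero in $L^1_{\rm loc}$. So the set where $(F_k')_{21}\le a-\eta$ has measure tending to zero in every bounded region. By (4), the probability that $F_k^{-1}(g)$ belongs to this set tends to zero. We take $F=F_k$ with $k$ large. □

If $\beta L<1/2$, the choice $\varepsilon_n=1/(n+1)$, together with (3), gives $\theta\le R\le P$ with probability greater than $1-\epsilon$, for any $\theta<P$. Thus no smaller factor follows from (2), even if it is required only with a small fixed probability.

If $1/2<\beta L<1$, we may take $\theta=1$. Then (2) implies no estimate $\|x_n-x^*\|=O(\varepsilon_n)$, however slowly $\varepsilon_n$ decreases, and even if the constant depends on $F$ and on the data. So, for $K=0$, the domain of parameters of [6] cannot be extended beyond $\beta L=1/2$ while keeping any rate. We do not assert that these sequences diverge.

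## 6. Two particular cases

**Two equations.** For $m=2$, the rate has a closed form. Write $J^{-1}=(c_{jk})$ and
$$
w_{kj}=\max\Big\{\Big|\frac{t}{1+tc_{jk}}\Big|:\ J+te_ke_j^T\in\mathcal M\Big\}.
$$
In a cycle with nonzero product, every $B-J$ is nonzero, and therefore has a zero row and a zero column. So $B=J+te_ke_j^T$ and $T_B=t(1+tc_{jk})^{-1}e_ke_j^TJ^{-1}$. The range of the preceding factor is spanned by $e_{3-j}$. Cycles are thus closed walks on the two vertices $e_1,e_2$, and these decompose into loops and walks of length two. Lemma 1(i) gives
$$
\rho(J)=\max\Big\{w_{21}|c_{12}|,\ \ w_{12}|c_{21}|,\ \ \sqrt{w_{11}w_{22}\,|c_{12}c_{21}|}\Big\}. \tag{14}
$$

**Hammerstein systems.** The discretised integral equations of [6] have the form $x-Ah(x)=g$, where $A=(a_{ij})$ has positive entries and $h(u)=(H(t_j,u_j))_j$. Suppose that $H$ is $\lambda$-Lipschitz in its second argument and that $0<q=\lambda\|A\|<1/3$.

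The box $\{B:|B_{ij}-\delta_{ij}|\le\lambda a_{ij}\}$ contains all the divided differences, has diameter $L=2q$ and satisfies (6). By Theorem 2 and Lemma 1(iv) with $D=I$, for almost every $g$, every regular Steffensen sequence satisfies
$$
R\le\frac{2q^2}{1-q},
$$
whereas the factor $P$ of (3), with this $L$, is of order $q$.

For general systems whose divided differences are within $q$ of the identity, the order $q^2$ is exact. Indeed, let $m=2$ and let all entries of $B-I$ range over $[q/4,q/2]$. Then (14) gives $\rho(J)\ge(1+o(1))\,q^2/32$ for every $J$ in this box as $q\to0$, and Corollary 9 applies. The functions so obtained need not be of Hammerstein form, and we leave open whether the lower bound holds within that subclass.

The loss of superlinearity comes entirely from the unequal increments in (1). If $A_n$ is replaced by $[x_n,x_n+\|r_n\|\mathbf 1;F]$, the argument for (8) gives $A_n\to F'(x^*)$ whenever $x_n\to x^*$ and this derivative exists. Under (6), this finite-difference variant therefore terminates or converges superlinearly for every $F\in\mathcal F$, every $x_0$ and almost every $g$.
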